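\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\qh}{\widehat{\mathbf{q}}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\loss}{\bm{\ell}}
\newcommand{\uL}{\underline{L}}
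\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\sep}{sep}

\title{Optimal proper losses regret $1/(1+\dim)$-order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability estimate trained with one proper loss is typically reused for many downstream classification tasks.
For a single task, a suitable loss controls the target regret linearly.
For all tasks at once, the control is of $1/2$-order.
What is the best that one loss can do for a prescribed family of tasks?
We answer this question for families of cost-sensitive classification tasks.
First, we determine the optimal surrogate regret bound up to logarithmic factors: it is governed by the number of well-separated decision thresholds that the family places on a single line segment.
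The optimal order is therefore $1/(1+\dim)$, where $\dim$ is the growth exponent of this number.
The positive result is achieved by a bounded strongly proper loss, and the negative result covers all surrogates with finite Bayes risk and all links.
Second, we prove a trichotomy for unit costs on a countable label set.
The optimal order is $1$, or it lies in $(1/2,2/3]$, or no non-vacuous bound exists.
The last case occurs exactly when the Littlestone dimension $d$ of the family is infinite.
Otherwise the order is at least $1/(2-2^{-d})$, which is sharp for every $d$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A \emph{proper loss} scores a predicted probability vector so that the true vector is a best prediction \cite{Savage,GR}.
A major reason to train with one is reuse.
Once the label distribution has been estimated, each user can group the labels into classes, attach misclassification costs, and act on the estimate without retraining.
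The guarantee offered to these users is a \emph{surrogate regret bound} such as
\begin{equation}\label{eq:goal}
  \Reg_\tau(\q,\varphi_\tau(\qh))\le C\,R(\q,\qh)^{\alpha}
  \quad\text{for all tasks $\tau\in\T$ and all $\q,\qh$.}
\end{equation}
Here $\q$ is the true probability vector, $\qh$ is its estimate, $R$ is the excess risk of the loss, and the left-hand side is the excess cost of the decision $\varphi_\tau(\qh)$ in the task $\tau$.
Given the family $\T$, how large can the order $\alpha$ be made by choosing the loss?

The two extreme cases are understood.
For one discrete task, the order $1$ is achieved by polyhedral losses \cite{FW} and even by convex smooth losses \cite{Cao}.
For an unspecified task, one bounds a norm of $\q-\qh$ by the surrogate regret \cite{Agarwal,Bao}.
This gives the order $1/2$, and Bao and Takatsu \cite{BT} showed through moduli of convexity that norm bounds cannot do better for a broad class of strictly proper losses.
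Between the extremes lie large but structured families, such as all queries ``is the label on this shortlist of $s$ candidates?''
Averaging the single-task losses over such a family gives a constant that grows with its size, while a norm bound ignores its structure.
Neither approach tells us whether the square root is a real cost of serving many tasks.

In this article, we determine this cost.
Restrict attention to a line segment in the simplex, and let $\N(r)$ be the largest number of $r$-separated points on it at which some task changes its optimal class.
Our first main result (Theorem~\ref{thm:main}) concerns losses whose Bayes risk is normalized to be at most one.
The largest surrogate regret that such a loss can be guaranteed to incur, whenever some task suffers regret $r$, is
\[
  \frac{r}{\N(r)}\qquad\text{up to logarithmic factors.}
\]
Thus the obstructions visible on one segment are essentially the only ones, however many labels there are.
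The result applies to every family on $N$ labels, with factors polylogarithmic in $N/r$.
It also applies, with no dependence on $N$, to families of bounded dual Littlestone dimension.
The optimal order in \eqref{eq:goal} is then $1/(1+\dim\T)$, where $\dim\T$ is the growth exponent of $\N$.

Our second main result (Theorem~\ref{thm:tri}) classifies the families of ordinary, unit-cost classification tasks on a countable label set.
A linear bound exists if and only if boundedly many tasks separate any two labels.
Failing this, the optimal order drops to $2/3$ or less.
It nevertheless stays at or above $1/(2-2^{-d})$ when the Littlestone dimension $d$ is finite, and when $d=\infty$, no loss with finite Bayes risk has any non-vacuous bound.
In particular, $1/2$ is never the optimal order for such a family.

\subsection{Organization}
The remaining sections proceed as follows.
\begin{itemize}
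  \item \S\ref{sec:background}: We fix notation and recall the Littlestone dimension.
  \item \S\ref{sec:tasks}: We introduce tasks, surrogates, and the threshold number $\N$ (Definition~\ref{def:N}).
  \item \S\ref{sec:bounds}: Theorem~\ref{thm:main} gives matching surrogate regret bounds, and Corollary~\ref{cor:order} gives the optimal order. The core of the proof bounds how often a martingale can cross decision boundaries (Proposition~\ref{prop:crossing}).
  \item \S\ref{sec:tri}: Theorem~\ref{thm:tri} establishes the trichotomy for unit costs.
  \item \S\ref{sec:examples}: We compute optimal orders. For instance, shortlists of size two have order $2/3$.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Notation}
The label set $\Y$ is finite or countably infinite.
We write $\triangle\subseteq\ell^1(\Y)$ for the set of probability vectors, $\e_y$ for the unit mass at $y$, and $\ip{\abf}{\x}\defeq\sum_y a_yx_y$.
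The mass of a set $A$ is $\q(A)$, and $\q(\abf>0)$ abbreviates $\q(\{y\mid a_y>0\})$.
The vectors $|\abf|$ and $\abf^2$ are defined componentwise, $[n]\defeq\{1,\dots,n\}$, and $0\cdot\infty=0$.
A set of reals is \emph{$\eps$-separated} if any two of its elements differ by at least $\eps$.

We fix an integer $k\ge2$ and a number $\kappa\in(0,1]$.
The notation $f\lesssim g$ means $f\le Cg$ for a constant $C$ depending only on $k$ and $\kappa$.

\subsection{Littlestone dimension}
Let $\G$ be a class of functions on a common domain.
Consider a complete binary tree in which each internal node carries a point of the domain and its two outgoing edges carry distinct values.
The class \emph{shatters} the tree if every branch is consistent with a member of $\G$.
The supremum of the depths of shattered trees is the \emph{Littlestone dimension} $\Ldim\G$.
The \emph{dual class} consists of the evaluation maps $g\mapsto g(z)$ on $\G$, and its dimension is denoted by $\Ldim^*\G$.

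We use two standard facts \cite{Littlestone,DSBS}, valid when $\Ldim\G=d<\infty$.
At each point $z$, at most one value $v$ satisfies $\Ldim\{g\in\G\mid g(z)=v\}=d$.
Consequently, a deterministic online learner, the \emph{standard optimal algorithm}, makes at most $d$ mistakes on any sequence consistent with a member of $\G$.

A $\{0,1\}$-valued class has finite Littlestone dimension if and only if its dual does \cite{Shelah,Hodges}; see \cite{HL} for a recent quantitative form.
The routine extension below is proved in Appendix~\ref{sec:proofs}.
\begin{lemma}\label{lem:dual}
A class $\G$ of $[k]$-valued functions satisfies $\Ldim\G<\infty$ if and only if $\Ldim^*\G<\infty$.
\end{lemma}

\section{Downstream tasks, surrogates, and decision thresholds}\label{sec:tasks}

\subsection{Classification tasks}
A \emph{task} $\tau=(T,w)$ consists of a map $T:\Y\to[k]$ from labels to classes and costs $w:\Y\to[\kappa,1]$.
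Predicting a class other than $T(y)$ costs $w_y$ when the label is $y$.
The \emph{score} and the \emph{regret} of a class $i$ under $\q\in\triangle$ are
\[
  s_\tau(\q,i)\defeq\sum_{y:\,T(y)=i}w_yq_y,
  \qquad
  \Reg_\tau(\q,i)\defeq\max_{j\in[k]}s_\tau(\q,j)-s_\tau(\q,i).
\]
A class of maximal score under $\qh$ is a \emph{plug-in class} for $\qh$.

Throughout, $\T$ is a family of tasks in which at least one map $T$ is nonconstant.
We regard $\tau$ as the function $y\mapsto(T(y),w_y)$, assume that each $\tau\in\T$ takes at most $K<\infty$ values, and set
\[
  m\defeq\Ldim^*\T\ge1.
\]
If $|\Y|=N$, then every family satisfies $m\le\log_2N$ and we may take $K=N$.

\subsection{Surrogates and proper losses}
A \emph{surrogate} is a map $\loss:\mathcal{Z}\to[0,\infty]^\Y$ on an arbitrary set of reports, together with \emph{links} $\varphi_\tau:\mathcal{Z}\to[k]$ for $\tau\in\T$.
Its Bayes risk and surrogate regret are
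\[
  \uL(\q)\defeq\inf_{z\in\mathcal{Z}}\ip{\loss(z)}{\q},
  \qquad
  R(\q,z)\defeq\ip{\loss(z)}{\q}-\uL(\q).
\]
We always require $\uL$ to be finite on $\triangle$.
It is then concave and bounded: if $\uL(\q^n)\ge4^n$ for all $n\ge1$, then $\uL(\sum_n2^{-n}\q^n)\ge2^n$ for all $n$.
When $\mathcal{Z}=\triangle$ and $\loss$ is Borel, the loss is \emph{proper} if $R(\q,\q)=0$ for all $\q$.
It is \emph{strongly proper} if, in addition, $R(\q,\qh)\ge c\|\q-\qh\|_2^2$ for some $c>0$.
Links that return plug-in classes are \emph{plug-in links}.

\begin{definition}[Modulus and optimal order]
The \emph{modulus} of a surrogate relative to $\T$ is
\[
  \omega(r)\defeq\inf\{R(\q,z)\mid \q\in\triangle,\ z\in\mathcal{Z},\ \tau\in\T,\ \Reg_\tau(\q,\varphi_\tau(z))\ge r\}.
\]
The surrogate is \emph{non-vacuous} if $\omega(r)>0$ for all $r>0$.
It \emph{has order} $\alpha>0$ if $\omega(r)\ge cr^{1/\alpha}$ on $(0,1]$ for some $c>0$.
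The \emph{optimal order} $\alpha(\T)$ is the supremum of the orders of all surrogates.
\end{definition}
The modulus is the usual calibration function \cite{BJM,Steinwart}, taken uniformly over $\T$.
It is non-decreasing, and having order $\alpha$ is equivalent to \eqref{eq:goal}.
As in \cite{BT}, we access it through the midpoint Jensen gap
\[
  J(\q,\q')\defeq\uL\Bigl(\frac{\q+\q'}2\Bigr)-\frac{\uL(\q)+\uL(\q')}2 .
\]

\begin{lemma}\label{lem:conflict}
Suppose that $\max\{\Reg_\tau(\q,i),\Reg_\tau(\q',i)\}\ge r$ for some $\tau\in\T$ and all $i\in[k]$.
Then every surrogate satisfies $J(\q,\q')\ge\omega(r)/2$.
\end{lemma}
\begin{proof}
We have $2J(\q,\q')=\inf_z[R(\q,z)+R(\q',z)]$.
For each $z$, both terms are nonnegative and one of them is at least $\omega(r)$.
\end{proof}

\subsection{Decision thresholds}
For $(T,w)\in\T$ and classes $i\ne j$, the associated \emph{contrast} is the vector $\abf$ with
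\[
  a_y\defeq w_y\bigl(\ind{T(y)=i}-\ind{T(y)=j}\bigr).
\]
Thus $\ip{\abf}{\q}$ is the difference between two scores.
Let $\A$ be the set of all contrasts.
For distinct labels $y,y'$, put
\[
  \A_{y,y'}\defeq\{\abf\in\A\mid a_y>0>a_{y'}\},
  \qquad
  \bar\abf\defeq\frac{\abf}{a_y-a_{y'}}\quad\text{for }\abf\in\A_{y,y'}.
\]
The pair used in the normalization will be clear from the context, and $a_y-a_{y'}\in[2\kappa,2]$.

Let $q_y\ge1-\kappa/4$, and move mass from $y$ to $y'$ along the segment $\q^\xi\defeq\q+\xi(\e_{y'}-\e_y)$, where $0\le\xi\le q_y$.
For $\abf\in\A_{y,y'}$, we have
\begin{equation}\label{eq:segment}
  \ip{\abf}{\q^\xi}=(a_y-a_{y'})\bigl(\ip{\bar\abf}{\q}-\xi\bigr).
\end{equation}
The two classes tie at $\xi=\ip{\bar\abf}{\q}$, which we call the \emph{threshold} of $\abf$.
The left-hand side of \eqref{eq:segment} is at least $\kappa/2$ at $\xi=0$ and at most $-\kappa/2$ at $\xi=q_y$.
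Hence all thresholds lie in $[\kappa/4,\,q_y-\kappa/4]$.

\begin{definition}[Threshold number and dimension]\label{def:N}
The \emph{threshold number} $\N(\eps)$ is the largest size of an $\eps$-separated subset of $\{\ip{\bar\abf}{\q}\mid\abf\in\A_{y,y'}\}$, over all $y\neq y'$ and all $\q\in\triangle$ with $q_y\ge1-\kappa/4$.
We set
\[
  \dim\T\defeq\limsup_{\eps\downarrow0}\frac{\ln\N(\eps)}{\ln(1/\eps)}.
\]
\end{definition}
The function $\N$ is non-increasing and $1\le\N(\eps)\le1+1/\eps$, so $\dim\T\in[0,1]$.
Keeping every $\lceil c\rceil$-th point of a separated set shows that
\begin{equation}\label{eq:scale}
  \N(\eps/c)\le\lceil c\rceil\,\N(\eps)\quad\text{for }c\ge1.
\end{equation}

\section{Regret bounds: Segments are the only obstruction}\label{sec:bounds}
We state the first main result in \S\ref{sec:statement}.
Its key ingredient is developed in \S\ref{sec:martingale}, and the proof is completed in \S\ref{sec:mainproof}.

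\subsection{Optimal surrogate regret bounds}\label{sec:statement}
\begin{theorem}[Optimal modulus]\label{thm:main}
Let $r_0\defeq\kappa^2/(4k)$.
\begin{enumerate}
  \item Every surrogate with $\uL\le B$ satisfies
  \[
    \omega(r)\le\frac{16B}{\kappa^3}\cdot\frac{r}{\N(r)}\quad\text{for }r\in(0,r_0].
  \]
  \item If $m<\infty$, then there is a strongly proper loss $\loss:\triangle\to[0,1]^\Y$ that, with any plug-in links, satisfies
  \[
    \omega(r)\gtrsim\frac1{m^7\ln^9(mK/r)}\cdot\frac{r}{\N(r)}\quad\text{for }r\in(0,r_0].
  \]
\end{enumerate}
\end{theorem}
One loss serves all accuracies $r$ simultaneously.
For $|\Y|=N$ and $B=1$, the two bounds differ by a factor $\lesssim\ln^{16}(N/r)$, whatever the number of tasks.
Comparing exponents as $r\downarrow0$, and using the monotonicity of $\omega$ for $r>r_0$, we obtain the optimal order.

\begin{corollary}[Optimal order]\label{cor:order}
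If $m<\infty$, in particular if $\Y$ is finite, then
\[
  \alpha(\T)=\frac1{1+\dim\T}.
\]
A single bounded strongly proper loss has every order smaller than $\alpha(\T)$.
\end{corollary}

\paragraph{Comparison: norm bounds.}
The regret of a plug-in class is at most $\|\q-\qh\|_1$, so the bounds of \cite{Bao,BT} apply to every family; see also \cite{TZ} for cost-weighted classification.
For example, the log loss divided by $\ln N$ has $\uL\le1$, and Pinsker's inequality gives $\omega(r)\ge r^2/(2\ln N)$.
By Theorem~\ref{thm:main}, this is nearly optimal exactly when $\N(r)$ is nearly as large as $1/r$.

\paragraph{Comparison: linear bounds.}
The linear bounds of \cite{FW,Cao} concern one target loss.
Averaging over a finite family gives $\omega(r)\gtrsim r/|\T|$.
Theorem~\ref{thm:main} replaces $|\T|$ with $\N(r)$, which is finite even for infinite families, and shows that this replacement is best possible up to the stated factors.

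\paragraph{Comparison: two labels.}
A binary proper loss is a mixture of cost-sensitive losses \cite{Schervish,RW}, and designing it amounts to distributing weight over thresholds.
A recent instance is \cite{Sharma}, which distributes a fixed budget against finitely many threshold distributions.
With many labels, weight is needed along whole decision boundaries, and most boundaries must share it with their neighbors.
We arrange this sharing through martingales.

\subsection{Crossings of martingales}\label{sec:martingale}
Building a convex function from an extremal problem for martingales is a classical idea, which underlies Pisier's renorming theorem \cite{Pisier} and the Burkholder method in online learning \cite{FRS}.
The quantity we extremize counts only the steps taken at a decision boundary.

Fix $\eps\in(0,r_0]$.
An \emph{$\eps$-crossing} is a triple $(\x,\ubf,\abf)$ with $\x\pm\ubf\in\triangle$ and $\abf\in\A$ such that
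\begin{equation}\label{eq:crossing}
  \ip{\abf}{\x}=\ip{\abf}{\ubf}=\eps,
  \qquad
  \min\{\x(\abf>0),\,\x(\abf<0)\}\ge\frac{\kappa}{4k}.
\end{equation}
Let $\mathbb{B}\defeq\{\x\in\ell^1(\Y)\mid\|\x\|_1\le2\}$.
Working on this ball instead of $\triangle$ will make the resulting loss bounded.
An \emph{$\eps$-tree} is a finite rooted tree with positive transition probabilities and a point $\x_v\in\mathbb{B}$ at each node $v$, such that the point at an internal node is the mean of the points at its children.
Some internal nodes may be \emph{marked}.
A marked node $v$ carries an $\eps$-crossing $(\x_v,\ubf,\abf)$ and a task producing $\abf$, and it has two equally likely children with points $\x_v\pm\ubf$.
Let $M$ be the number of marked nodes on the random path from the root to a leaf.

\begin{proposition}[Number of crossings]\label{prop:crossing}
If $m<\infty$, then every $\eps$-tree satisfies
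\[
  \E M\lesssim m^7\ln^7(mK/\eps)\,\frac{\N(\eps)}{\eps}.
\]
\end{proposition}

The threshold number enters through the next lemma, which says that contrasts with few thresholds on every segment can be grouped into clusters of small total diameter.
Its proof is in Appendix~\ref{sec:proofs}.

\begin{lemma}[Clustering of contrasts]\label{lem:content}
Let $\p\in\triangle$, and let $\G\subseteq\A_{y,y'}$ be finite.
Equip $\G$ with the pseudometric $\varrho(\abf,\bbf)\defeq\ip{|\bar\abf-\bar\bbf|}{\p}$.
Then there are a partition of $\G$ into sets $\G_j$ and numbers $\rho_j\ge\max\{\eps,\operatorname{diam}\G_j\}$ with
\[
  \sum_j\rho_j\lesssim\eps\,\N(\eps)\ln^2(1/\eps).
\]
\end{lemma}

A crossing by a member of a cluster either moves the cluster's center near its own boundary, or reveals information about the label, and neither can happen too often.
The difficulty is that the pseudometric changes along the path, so good clusters are known only in hindsight.
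We therefore find substitutes for them online.

\begin{proof}[Proof of Proposition~\ref{prop:crossing}]
It suffices to find an integer $n\ge2$ of the claimed size such that
\begin{equation}\label{eq:half}
  \Pb(M=n)\le\tfrac12\quad\text{for every $\eps$-tree with at most $n$ marks on each path.}
\end{equation}
Indeed, erasing all marks after the $n$-th then shows that $\Pb(M\ge n)\le1/2$ in any $\eps$-tree.
Applying this to the subtrees below the $jn$-th marks gives $\Pb(M\ge jn)\le2^{-j}$ by induction, and hence $\E M\le2n$.

Fix $n$ and a tree as in \eqref{eq:half}, and put $\Lambda\defeq\ln(nK/\eps)$.
Denote the marked nodes on the path by $v_1,\dots,v_M$, their crossings by $(\x_t,\ubf_t,\abf_t)$, and their tasks by $\tau_t$.

\medskip\noindent\emph{Step 1: A hidden label and its code.}
If the path ends at the point $\x$, draw $(Y,S)=(y,\operatorname{sign}x_y)$ with probability $|x_y|/2$ for each $y$.
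With the remaining probability, let $S=0$ and let $Y$ be a fixed label.
Conditionally on the path visiting $v$, we have $\x_v=2\,\E[S\e_Y\mid v]$.
Thus the law $\p_t$ of $Y$ given $v_t$ satisfies $\x_t\le2\p_t$ componentwise.

We encode labels by their mistakes, as in \cite{BPS}.
Number the values of each task by elements of $[K]$.
For a label $y$, run the standard optimal algorithm of the dual class on the examples $(\tau_s,\tau_s(y))$, $s=1,2,\dots$.
Let $\pi_t(y)$ be the set of pairs $(s,\text{number of }\tau_s(y))$ over the rounds $s\le t$ in which it errs.
These codes belong to the set $\Pi$ of subsets of $[n]\times[K]$ of size at most $m$, and $|\Pi|\le(nK+1)^m$.
Given $\tau_1,\dots,\tau_t$, the code $\pi_t(y)$ determines $\tau_1(y),\dots,\tau_t(y)$, because the run can be replayed.
Moreover,
\begin{equation}\label{eq:prefix}
  \pi_s(y)=\pi_t(y)\cap([s]\times[K])\quad\text{for }s\le t.
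\end{equation}

Let $P_v$ be the law of $\Xi\defeq(S,\pi_M(Y))$ given $v$.
Write $P^\pm$ for this law at the children of $v_t$, and set $I_t\defeq H(P_{v_t})-[H(P^+)+H(P^-)]/2\ge0$, where $H$ is the Shannon entropy.
Since $H(P_v)$ is a nonnegative supermartingale along the path,
\begin{equation}\label{eq:info}
  \E\sum_{t\le M}I_t\le\ln(3|\Pi|)\lesssim m\Lambda.
\end{equation}
Put $\Delta\defeq(P^+-P^-)/2$.
The inequality $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$ on $[-1,1]$ gives $\sum_c\Delta(c)^2/P_{v_t}(c)\le2I_t$, where $c$ ranges over the support of $P_{v_t}$.
Given $v_t$, let $\bbf$ be any linear combination of $\abf_1,\dots,\abf_t$.
Then $Sb_Y$ is a function $\beta(\Xi)$ of the code, and $\ip{\bbf}{\ubf_t}=2\sum_c\beta(c)\Delta(c)$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
  \ip{\bbf}{\ubf_t}^2\le8\ip{\bbf^2}{\p_t}\,I_t.
\end{equation}

\medskip\noindent\emph{Step 2: One distribution dominates the whole path.}
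For $\pi\in\Pi$, define the cells $C_t(\pi)\defeq\{y\mid\pi_t(y)=\pi\}$ and put $h_\pi\defeq\max_{t\in[M]}\p_t(C_t(\pi))$, with $h_\pi=0$ if $M=0$.
Let $F_\pi$ be the event that $\pi_s(Y)=\pi$ for some $s\in[M]$.
By \eqref{eq:prefix}, at most $m+1$ of these events occur together.
Since $\p_t(C_t(\pi))\le\Pb(F_\pi\mid v_t)$, Doob's maximal inequality gives $\Pb(h_\pi>z)\le\Pb(F_\pi)/z$.
Integrating over $z\in[1/|\Pi|,1]$ yields $\E h_\pi\le1/|\Pi|+\Pb(F_\pi)\ln|\Pi|$.
Therefore
\[
  \E\sum_\pi h_\pi\le\frac W4,
  \qquad\text{where }W\defeq4+4(m+1)\ln|\Pi|\lesssim m^2\Lambda.
\]
Call a path \emph{good} if $\sum_\pi h_\pi\le W$.
This has probability at least $3/4$.

Fix a good path.
For each $\pi$, the nonempty sets among $C_1(\pi),\dots,C_M(\pi)$ are nested by \eqref{eq:prefix}.
Place mass $h_\pi/W$ on a label in the smallest of them, and add mass arbitrarily to obtain $\p^*\in\triangle$.
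Then, for each $t$,
\begin{equation}\label{eq:dominate}
  \ip{\mathbf{g}}{\p_t}\le W\ip{\mathbf{g}}{\p^*}
  \quad\text{for every $\mathbf{g}\ge0$ that is constant on each cell $C_t(\pi)$.}
\end{equation}
Note that $\abf_1,\dots,\abf_t$ are constant on these cells.

\medskip\noindent\emph{Step 3: Clusters in hindsight.}
On any path, define for $s<t$
\[
  D(s,t)\defeq\min_{\gamma\in[\kappa,1/\kappa]}\ip{|\abf_t-\gamma\abf_s|}{\p_t}\le2.
\]
On a good path, \eqref{eq:crossing} and \eqref{eq:dominate} show that $\p^*(\abf_t>0)$ and $\p^*(\abf_t<0)$ are at least $\kappa/(8kW)$.
Draw $\lceil(8kW/\kappa)^2\ln(2n)\rceil$ independent pairs $(y,y')$ from $\p^*\otimes\p^*$.
By the union bound, there is an outcome in which every $\abf_t$ belongs to $\A_{y,y'}$ for one of the pairs.
Assign each $t$ to such a pair, and apply Lemma~\ref{lem:content} with $\p=\p^*$ to the contrasts assigned to each pair.

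If $s<t$ are assigned to the same pair, take $\gamma=(a_{t,y}-a_{t,y'})/(a_{s,y}-a_{s,y'})\in[\kappa,1/\kappa]$.
Then \eqref{eq:dominate} gives $D(s,t)\le2W\varrho(\abf_s,\abf_t)$.
We have thus partitioned $[M]$ into clusters with numbers $\sigma_j\in[\eps,2]$ such that $D(s,t)\le\sigma_j$ within the $j$-th cluster, and
\begin{equation}\label{eq:theta}
  \sum_j\sigma_j\le\Theta\defeq C_1m^6\Lambda^6\,\eps\,\N(\eps).
\end{equation}
Here we used $W^3\ln(2n)\ln^2(1/\eps)\lesssim m^6\Lambda^6$, and $C_1\ge1$ depends only on $k$ and $\kappa$.

\medskip\noindent\emph{Step 4: Clusters found online.}
We use the randomized opening rule from online facility location and sum-radii clustering \cite{Meyerson,FK}.
Let $\mathcal{R}$ be the set of radii $2^l\eps\le2\min\{\Theta,2\}$ with integer $l\ge0$, so that $|\mathcal{R}|\lesssim\Lambda$.
Process $t=1,\dots,M$ in order.
The index $t$ is \emph{served} if some previously opened pair $(s,\rho)$, called a \emph{ball}, satisfies $D(s,t)\le\rho$.
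If $t$ is not served, then for each $\rho\in\mathcal{R}$ it opens the ball $(t,\rho)$ with probability $\eps/\rho$.
The coins are independent of each other and of the path.

Let $U$ be the number of unserved indices, and condition on a good path.
For its $j$-th cluster, choose $\rho\in\mathcal{R}$ with $\sigma_j\le\rho<2\sigma_j$.
As soon as a member opens a ball of this radius, all later members are served.
The expected number of unserved members is thus at most $\rho/\eps$.
By \eqref{eq:theta}, $\E[U\mid\text{path}]\le2\Theta/\eps$.
With $U_0\defeq32\Theta/\eps$, we get
\[
  \Pb(\text{the path is good and }U>U_0)\le\tfrac1{16}.
\]
On any path, call a ball \emph{early} if it is opened by one of the first $\lfloor U_0\rfloor$ unserved indices.
Each unserved index opens balls of expected total radius $\eps|\mathcal{R}|$.
Hence the expected total radius of the early balls is at most $U_0\eps|\mathcal{R}|\lesssim\Theta\Lambda$.

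\medskip\noindent\emph{Step 5: Counting the served indices.}
Call $t$ \emph{informative} if $I_t>\kappa\eps^2/(128\Theta)$.
By \eqref{eq:info}, the expected number of informative indices is $\lesssim\Theta m\Lambda/\eps^2$.

Suppose that $t$ is served by $(s,\rho)$ and is not informative.
Let $\bbf=\abf_t-\gamma\abf_s$ attain $D(s,t)$.
Since $|\bbf|\le2/\kappa$, we have $\ip{\bbf^2}{\p_t}\le2\rho/\kappa\le4\Theta/\kappa$, and \eqref{eq:cs} gives $|\ip{\bbf}{\ubf_t}|\le\eps/2$.
Also $|\ip{\bbf}{\x_t}|\le2\rho$.
Combining these with \eqref{eq:crossing} and $\eps\le\rho$, we obtain
\begin{equation}\label{eq:charge}
  |\ip{\abf_s}{\x_t}|\le\frac{3\rho}\kappa,
  \qquad
  \ip{\abf_s}{\ubf_t}\ge\frac{\kappa\eps}2.
\end{equation}
Say that an index $t>s$ is \emph{charged} to $(s,\rho)$ whenever \eqref{eq:charge} holds.

Let $\phi$ be the $C^1$ convex function that equals $z^2/2$ for $|z|\le4\rho/\kappa$ and is affine on each side of this interval.
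Below $v_s$, the process $\phi(\ip{\abf_s}{\x_v})$ is a submartingale with values in $[0,8\rho/\kappa]$.
Since $\phi(z+h)+\phi(z-h)$ is non-decreasing in $h\ge0$, its expected increment at a charged node is at least $\kappa^2\eps^2/8$.
Given $v_s$, the expected number of charges to $(s,\rho)$ is therefore at most $64\rho/(\kappa^3\eps^2)$.
Whether $(s,\rho)$ is an early ball depends only on $v_s$ and the coins.
By Step 4, the expected total number of charges to early balls is $\lesssim\Theta\Lambda/\eps^2$.

Let $V$ be this total plus the number of informative indices.
If $U\le U_0$, then every opened ball is early, and so $M\le U_0+V$.
Markov's inequality now gives
\[
  \Pb(M=n)\le\frac14+\frac1{16}+\frac{U_0+\E V}{n}
  \le\frac5{16}+\frac{C_2\,m^7\Lambda^7\N(\eps)}{n\,\eps},
\]
where $C_2$ depends only on $k$ and $\kappa$.
Take $n=\lceil C_3m^7\ln^7(mK/\eps)\N(\eps)/\eps\rceil$ with $C_3\ge3$.
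As $\N(\eps)\le2/\eps$, we have $\Lambda\lesssim\ln(C_3)\ln(mK/\eps)$.
Thus \eqref{eq:half} holds once $C_3$ is large enough in terms of $k$ and $\kappa$.
\end{proof}

\subsection{From crossings to losses}\label{sec:mainproof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the first assertion.
Put $h\defeq r/(2\kappa)\le\kappa/16$.
Choose $y,y',\q$ and contrasts in $\A_{y,y'}$ that give $\N(2h)$ thresholds forming a $2h$-separated set.
Let $\theta$ be one of these thresholds, arising from a task $(T,w)$.
By \eqref{eq:segment}, the class $T(y')$ has regret at least $2\kappa h=r$ at $\q^{\theta-h}$, and the class $T(y)$ has regret at least $r$ at $\q^{\theta+h}$.
Along the segment, one of these two classes has score at least $3\kappa/8$, while every other class has score at most $\kappa/4$.
The other classes thus have regret at least $\kappa/8\ge r$.

Apply Lemma~\ref{lem:conflict} to $\q^{\theta\pm h}$.
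For the concave function $g(\xi)\defeq\uL(\q^\xi)$, it gives
\[
  \frac{g(\theta)-g(\theta-h)}h-\frac{g(\theta+h)-g(\theta)}h\ge\frac{\omega(r)}h.
\]
The intervals $[\theta-h,\theta+h]$ have disjoint interiors and lie in $[\kappa/8,\,q_y-\kappa/8]$.
Since $0\le g\le B$ on $[0,q_y]$, all secant slopes there have absolute value at most $8B/\kappa$.
Summing the decreases in slope yields $\N(r/\kappa)\,\omega(r)/h\le16B/\kappa$.
The assertion follows because $\N(r)\le(2/\kappa)\N(r/\kappa)$ by \eqref{eq:scale}.

For the second assertion, we first work at one scale $\eps\in(0,r_0]$.
For $\x\in\mathbb{B}$, let $F(\x)$ be the supremum of $\E M$ over $\eps$-trees with the point $\x$ at the root.
Then $0\le F\le B_\eps$, where $B_\eps$ is the bound of Proposition~\ref{prop:crossing}.
Joining two trees under an unmarked root shows that $F$ is concave.
Joining them under a marked root shows that
\begin{equation}\label{eq:gap}
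  F(\x)\ge1+\frac{F(\x+\ubf)+F(\x-\ubf)}2\quad\text{for every $\eps$-crossing }(\x,\ubf,\abf).
\end{equation}

Each $\qh\in\triangle$ is an interior point of $\mathbb{B}$.
The bounded concave function $F$ is therefore continuous at $\qh$ and has a supergradient $\vbf\in\ell^\infty(\Y)$ there.
Testing at $\qh\pm\e_y$ gives $|v_y|\le B_\eps$.
Set
\[
  \ell^\eps_y(\qh)\defeq\frac{F(\qh)+\ip{\vbf}{\e_y-\qh}}{3B_\eps}.
\]
The numerator lies between $F(\e_y)\ge0$ and $3B_\eps$.
Thus $\loss^\eps(\qh)\in[0,1]^\Y$, and $\ip{\loss^\eps(\qh)}{\q}\ge F(\q)/(3B_\eps)$ on $\triangle$ with equality at $\q=\qh$.
The set of vectors in the compact cube $[0,1]^\Y$ with these properties has a closed graph as $\qh$ varies, so $\loss^\eps$ can be selected to be Borel \cite{KRN}.
It is a proper loss with Bayes risk $F/(3B_\eps)$.
Let $R^\eps$ and $J^\eps$ be its regret and Jensen gap.

Suppose that a plug-in class $j$ for $\qh$ has $\Reg_\tau(\q,j)\ge2\eps$.
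Let $i$ be an optimal class for $\q$, and let $\abf$ be the contrast of $i$ against $j$.
Then $\ip{\abf}{\qh}\le0$ and $\ip{\abf}{\q}\ge2\eps$.
On the segment from $\qh$ to $\q$, let $\x-\ubf$ and $\x+\ubf$ be the points at which $\ip{\abf}{\cdot}$ equals $0$ and $2\eps$, respectively.
An optimal class has score at least $\kappa/k$, so $\ip{|\abf|}{\cdot}\ge\kappa/k$ at both ends of the segment, and hence at $\x$.
The scores of $i$ and $j$ at $\x$ differ by $\eps\le\kappa/(2k)$, so both are at least $\kappa/(4k)$.
Thus $(\x,\ubf,\abf)$ is an $\eps$-crossing.

The function $R^\eps(\cdot,\qh)$ is convex, nonnegative, and zero at $\qh$, so it is non-decreasing along the segment.
Together with \eqref{eq:gap}, this gives
\begin{equation}\label{eq:final}
  \frac1{3B_\eps}\le J^\eps(\x-\ubf,\x+\ubf)
  =\frac{R^\eps(\x-\ubf,\qh)+R^\eps(\x+\ubf,\qh)}2-R^\eps(\x,\qh)
  \le\frac{R^\eps(\q,\qh)}2.
\end{equation}

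Finally, we combine the scales $\eps_l\defeq2^{-l}r_0$ by setting
\[
  \ell_y(\qh)\defeq\frac14\|\e_y-\qh\|_2^2+\sum_{l\ge1}\frac{\ell_y^{\eps_l}(\qh)}{2l(l+1)}\in[0,1].
\]
This loss is strongly proper.
For $r\in(0,r_0]$, choose $l\ge1$ with $2\eps_l\le r<4\eps_l$.
By \eqref{eq:final}, $\omega(r)\ge1/(3l(l+1)B_{\eps_l})$.
Since $l\lesssim\ln(1/r)$ and $\N(\eps_l)\le4\N(r)$, the second assertion follows.
\end{proof}

\begin{remark}[Convex smooth surrogates]
Let $\Y$ be finite, and let $f=-\uL$ be the negative Bayes risk of the loss just constructed.
It is continuous and strongly convex on $\triangle$, so the Fenchel--Young loss $f^*(\mathbf{z})-z_y$ \cite{BMN} is convex and smooth in $\mathbf{z}\in\mathbb{R}^\Y$.
Its Bayes risk is again $\uL$, and its regret vanishes at $\q=\nabla f^*(\mathbf{z})$.
The argument for \eqref{eq:final} therefore applies with $\qh=\nabla f^*(\mathbf{z})$.
Hence a convex smooth surrogate also achieves the second assertion of Theorem~\ref{thm:main}.
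\end{remark}

\section{Trichotomy of surrogate regret order}\label{sec:tri}
We now ask which orders occur for ordinary classification.
In this section all costs equal one, so we identify $\T$ with a subset of $[k]^\Y$ and take $\kappa=1$ and $K=k$.
Then $\bar\abf=\abf/2$, and Definition~\ref{def:N} ranges over $q_y\ge3/4$.
Define
\[
  \sep\T\defeq\sup_{y,y'\in\Y}\bigl|\{T\in\T\mid T(y)\ne T(y')\}\bigr|.
\]

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $d\defeq\Ldim\T$. Exactly one of the following holds.
\begin{enumerate}
  \item $\sep\T<\infty$, and a bounded proper loss with plug-in links has order $1$.
  \item $\sep\T=\infty$ and $d<\infty$, and
  \[
    \frac12<\frac1{2-2^{-d}}\le\alpha(\T)\le\frac23.
  \]
  \item $d=\infty$, and every surrogate has $\omega(r)=0$ for all $r\in(0,1]$.
\end{enumerate}
For every integer $d\ge1$, some family of binary tasks of Littlestone dimension $d$ has $\alpha(\T)=1/(2-2^{-d})$.
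\end{theorem}
The theorem contains a self-improvement principle.
If any surrogate is non-vacuous for $\T$, however slow its rate, then a bounded proper loss has an order strictly larger than $1/2$.
On a finite label set the first case always holds, but the constant of the linear bound may grow with $N$.
The other two cases describe the bounds that survive as $N$ grows.
Finiteness of the Bayes risk matters here, and it excludes the log loss when $\Y$ is infinite.

The exponent comes from the following count.
\begin{lemma}\label{lem:values}
Let $\Scal\subseteq[k]^\Y$ have Littlestone dimension at most $d<\infty$.
Let $g:[k]\to[-1/2,1/2]$, $\q\in\triangle$, and $\eps\in(0,1]$.
Then every $\eps$-separated subset of $\{\sum_yq_y\,g(T(y))\mid T\in\Scal\}$ has at most $n_d\defeq16k\,\eps^{2^{-d}-1}$ elements.
\end{lemma}
\begin{proof}
We use induction on $d$.
If $d=0$, then $|\Scal|\le1$.
Let $d\ge1$, and discard tasks so that the remaining ones have distinct, $\eps$-separated values.
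For each $y$, choose $c(y)\in[k]$ such that $\{T\in\Scal\mid T(y)=i\}$ has dimension at most $d-1$ for every $i\ne c(y)$.
By induction, at most $kn_{d-1}$ tasks differ from $c$ at any given label.
Hence $\sum_{T\in\Scal}\q(T\ne c)\le kn_{d-1}$.

For $t>0$, it follows that at most $kn_{d-1}/t$ tasks have $\q(T\ne c)>t$.
The values of all other tasks lie within $t$ of $\sum_yq_y\,g(c(y))$, so there are at most $1+2t/\eps$ of them.
With $t=\sqrt{k\eps n_{d-1}}$, we obtain
\[
  |\Scal|\le1+3\sqrt{kn_{d-1}/\eps}=1+12k\,\eps^{2^{-d}-1}\le n_d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Suppose first that $\sep\T<\infty$, so that $\T$ is countable.
Let $\varphi_T(\qh)$ be the smallest plug-in class, and put
\[
  \ell_y(\qh)\defeq\bigl|\{T\in\T\mid T(y)\ne\varphi_T(\qh)\}\bigr|.
\]
Every task counted here has $\qh(T\ne T(y))\ge1/k$.
Thus $\ell_y(\qh)\le k\sum_T\qh(T\ne T(y))\le k\sep\T$.
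The loss is proper with $R(\q,\qh)=\sum_T\Reg_T(\q,\varphi_T(\qh))$, so it has order $1$.

Next, suppose that $d=\infty$.
By Lemma~\ref{lem:dual}, the dual class shatters a tree of any depth $n$.
Its internal nodes carry tasks, and we attach to each leaf a label $y$ consistent with its branch.
Let $\q^v$ be the average of $\e_y$ over the leaves below $v$.
The task at $v$ is constant on the support of each child's vector, with different classes for the two children.
Every class thus has regret $1$ at one of the children.
Applying Lemma~\ref{lem:conflict} at each level gives $\uL(\q^{\mathrm{root}})\ge n\,\omega(1)/2$.
Since $\uL$ is bounded, $\omega(1)=0$, and monotonicity gives the third case.
In particular, $\sep\T<\infty$ forces $d<\infty$, so the three cases are exclusive and exhaustive.

Now let $\sep\T=\infty$ and $d<\infty$.
By Lemma~\ref{lem:dual} and Corollary~\ref{cor:order}, it suffices to show that $1/2\le\dim\T\le1-2^{-d}$.
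For the upper bound, apply Lemma~\ref{lem:values} with $g=(\mathbf{1}_{\{i\}}-\mathbf{1}_{\{j\}})/2$ for each pair of classes $i\ne j$.
This gives $\N(\eps)\le16k^3\eps^{2^{-d}-1}$.

For the lower bound, we first claim that the sizes $|\A_{y,y'}|$ are unbounded.
Suppose they are at most $B$, and let $T(y)\ne T(y')$.
In the partition of $\Y$ induced by $T$, the blocks containing $y$ and $y'$ are determined by an element of $\A_{y,y'}$.
If $y''$ is the first label not yet covered, in a fixed enumeration, its block is determined by an element of $\A_{y,y''}$.
Continuing, we find at most $B^{k-1}$ possible partitions.
Hence $\sep\T\le k!\,B^{k-1}$, a contradiction.

Given $n$, we can thus choose $y,y'$ and $\G_1\subseteq\A_{y,y'}$ with $|\G_1|=3^n$.
For $i=1,\dots,n$, pick a label $z_i$ at which the members of $\G_i$ do not all agree.
Let $\G_{i+1}$ consist of those members taking the most frequent value at $z_i$, and pick $\abf_i\in\G_i\setminus\G_{i+1}$.
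Contrasts take values in $\{-1,0,1\}$, so $|\G_i|\ge3^{n-i+1}$ and the construction can be completed.

Put $\eps\defeq1/(16n^2)$ and $\q\defeq\e_y+\sum_i\xi_i(\e_{z_i}-\e_y)$, where $\xi_i\in[0,4n\eps]$.
Then $\q\in\triangle$ and $q_y\ge3/4$.
For $i<j$, the difference $\ip{\bar\abf_i-\bar\abf_j}{\q}$ does not depend on $\xi_1,\dots,\xi_{i-1}$, and its coefficient of $\xi_i$ has absolute value at least $1/2$.
Choose $\xi_n,\dots,\xi_1$ in this order.
For each $j>i$, requiring $|\ip{\bar\abf_i-\bar\abf_j}{\q}|\ge\eps$ excludes an interval of length at most $4\eps$ for $\xi_i$, so a valid choice always remains.
Hence $\N(1/(16n^2))\ge n$, and $\dim\T\ge1/2$.

The final assertion is proved by the shortlist example in \S\ref{sec:examples}.
\end{proof}

\section{Examples}\label{sec:examples}
Corollary~\ref{cor:order} reduces the search over all losses to counting thresholds.
Table~\ref{tab:examples} collects the results derived below.
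For a binary unit-cost task asking whether the label lies in a set $A$, the threshold is $\pm(\q(A)-1/2)$.

\begin{table}[ht]
\centering
\caption{Optimal orders. All rows but the first have unit costs and infinitely many labels.}
\label{tab:examples}
\begin{tabular}{lcc}
\toprule
Family & $\dim\T$ & Optimal order\\
\midrule
Two labels, cost parameters in $\mathcal{C}$ & $\overline{\dim}_{\mathrm{B}}\,\mathcal{C}$ & $1/(1+\overline{\dim}_{\mathrm{B}}\,\mathcal{C})$\\
Nodes of a taxonomy of bounded depth & $0$ & $1$\\
Shortlists of size at most $s$ & $1-2^{1-s}$ & $1/(2-2^{1-s})$\\
Branches of a tree of depth two & $2/3$ & $3/5$\\
Ordinal cutoffs & $1$ & no non-vacuous bound\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Two labels.}
Let $\Y=[2]$, let $T$ be the identity, and take the costs $w=(1-c,c)$ for $c$ in a nonempty set $\mathcal{C}\subseteq[\kappa,1-\kappa]$.
The thresholds are $\pm(q_1-c)$, so $\dim\T$ is the upper box dimension of $\mathcal{C}$.
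An interval gives the order $1/2$.
Since the plug-in regret is at most $|q_1-\widehat q_1|$, this recovers the square-root barrier of \cite{BT} for norm bounds.
A middle-thirds Cantor set gives the order $\ln3/\ln6$.

\paragraph{Taxonomies.}
Let the labels be the leaves of a tree of depth $h$, with one task for each node, asking whether the label lies below it.
Then $\sep\T\le2h$, so a linear bound holds however many children the nodes have.

\paragraph{Shortlists.}
Let $\Y=\mathbb{N}$, and take all sets $A$ with $|A|\le s$.
For $s=1$ we have $\sep\T=2$, so let $d\defeq s-1\ge1$.
The contrasts in $\A_{y,y'}$ come from the sets containing $y$ and the sets containing $y'$.
Each of these two subfamilies has Littlestone dimension $d$.
Lemma~\ref{lem:values} gives $\dim\T\le1-2^{-d}$.

For the converse, fix $y\neq y'$ and an integer $h\ge2$.
Choose $d$ disjoint groups of other labels, the $j$-th of size $N_j\defeq h^{2^{d-j}}$.
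Give its members the masses $i/(2dN_j^2)$ for $0\le i<N_j$.
These masses total at most $1/4$, and we put the rest on $y$.
Consider the sets consisting of $y$ and one label from each group.
Since $N_j^{-1}=N_{j+1}^{-2}$, their masses form an arithmetic progression with step $1/(2d\,h^{2^d})$ and length $\prod_jN_j=h^{2^d-1}$.
Hence $\dim\T=1-2^{-d}$, and the optimal orders for $s=1,2,3,4,\dots$ are
\[
  1,\quad\frac23,\quad\frac47,\quad\frac8{15},\quad\dots
\]
Only sets containing $y$ were used in this construction.
They form a family of Littlestone dimension $d$ and optimal order $1/(2-2^{-d})$, which completes the proof of Theorem~\ref{thm:tri}.

\paragraph{Branches.}
Other orders also occur.
Let the labels be a root $o$, its children $i\in\mathbb{N}$, and its grandchildren $(i,j)\in\mathbb{N}^2$, and take the sets $\{o,i,(i,j)\}$.
We count the $\eps$-separated values of $q_i+q_{(i,j)}$.
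For $t>0$, at most $1+2t/\eps$ of them have both terms at most $t$, and at most $1/t$ have $q_{(i,j)}>t$.
At most $1/t$ indices $i$ have $q_i>t$.
Each contributes at most $1+(2\sum_jq_{(i,j)}/\eps)^{1/2}$ values, for a total of at most $1/t+\sqrt{2/(t\eps)}$.
Taking $t=\eps^{1/3}$ gives $\dim\T\le2/3$.

Conversely, set $q_i=(i-1)/(4h^2)$ and $q_{(i,j)}=(j-1)/(4h^3)$ for $i,j\in[h]$, and put the remaining mass on $y=o$.
With an unused label as $y'$, this gives $h^2$ thresholds with spacing $1/(4h^3)$.
The optimal order is therefore $3/5$.

\paragraph{Ordinal cutoffs.}
Take the sets $\{1,\dots,s\}$.
On $\Y=\mathbb{N}$ their Littlestone dimension is infinite, and no surrogate is non-vacuous.
On $\Y=[N]$, mixing $\e_1$ with the uniform distribution in the ratio $3:1$ gives $N-1$ thresholds with spacing $1/(4N)$, so $\N(r)$ is of order $\min\{N,1/r\}$.
By Theorem~\ref{thm:main}, the best modulus with $\uL\le1$ is $\max\{r^2,r/N\}$ up to logarithmic factors.
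The normalized log loss is thus nearly optimal at accuracies $r\ge1/N$, although there are only $N-1$ nontrivial tasks.

\section{Conclusion}
We determined, up to logarithmic factors, the best surrogate regret bound that one loss can provide for a family of classification tasks.
It is governed by the decision thresholds on a single segment, and its order is $1/(1+\dim\T)$.
For unit costs, non-vacuous bounds exist exactly for families of finite Littlestone dimension, and the optimal order then lies in $(1/2,2/3]\cup\{1\}$.

Several questions remain.
Our loss is defined by an extremal problem, and we give no efficient method for evaluating it.
We have not optimized the logarithmic factors or the dependence on $k$ and $\kappa$, and general cost matrices are not covered.
We do not know which numbers in $(1/2,2/3]$ occur as optimal orders for unit costs.
Finally, our results concern population regret.
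A better order need not give a better sample complexity, because the estimation error also depends on the loss.

\appendix
\section{Deferred proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For $i\in[k]$, let $\G_i\defeq\{\ind{g=i}\mid g\in\G\}$.
This operation commutes with passing to the dual class.
By the binary case, it suffices to show that $\Ldim\G<\infty$ if and only if $\Ldim\G_i<\infty$ for every $i$.

If all $\Ldim\G_i$ are finite, run the $k$ binary standard optimal algorithms in parallel.
Predict a class whose algorithm outputs $1$, or any class if there is none.
Each mistake is also a mistake of one of the binary algorithms.
A shattered tree of depth $n$ forces $n$ mistakes, so $\Ldim\G\le\sum_i\Ldim\G_i$.

Conversely, let $\Ldim\G=d<\infty$, and suppose that $\G_i$ shatters a tree of depth $n$.
For each branch, choose $g\in\G$ realizing it, and run the standard optimal algorithm of $\G$ along the branch with the values of $g$.
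The rounds with a mistake, together with the correct values in those rounds, determine the branch.
Thus $2^n\le(nk+1)^d$, which bounds $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:content}]
We extract a non-concentrated subset in the sense of Katz and Tao \cite{KT}.
We then separate its thresholds by an energy estimate modeled on Kaufman's projection argument \cite{Kaufman}.

Consider closed balls in $(\G,\varrho)$ with radii $\rho=2^l\eps$ for integers $l\ge0$.
Let $\Scal\subseteq\G$ be maximal subject to every such ball containing at most $\rho/\eps$ points of $\Scal$.
Call a ball \emph{full} if equality holds.
The ball of radius $\eps$ around a point of $\Scal$ is full, and every other point of $\G$ lies in a full ball by maximality.
Select disjoint full balls greedily in order of decreasing radius.
Their radii sum to at most $\eps|\Scal|$, and the concentric balls of three times the radius cover $\G$.
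This gives a partition with $\sum_j\rho_j\le6\eps|\Scal|$.
It remains to prove that
\begin{equation}\label{eq:S}
  |\Scal|\lesssim\N(\eps)\ln^2(1/\eps).
\end{equation}

Let $h\defeq\lceil\log_2(1/(\kappa\eps))\rceil$.
Distances between distinct points of $\Scal$ lie in $(\eps,1/\kappa]$.
Splitting this range dyadically gives
\begin{equation}\label{eq:energy}
  \sum_{\bbf\in\Scal\setminus\{\abf\}}\frac1{\varrho(\abf,\bbf)}\le\sum_{l=1}^h\frac{2^l}{2^{l-1}\eps}=\frac{2h}\eps
  \quad\text{for }\abf\in\Scal.
\end{equation}
Set $\delta\defeq\eps/(24h)$, $n\defeq\lceil1/(\kappa\delta)\rceil$, and $Q\defeq4(1+\ln n)/\kappa$.
Draw labels $Y_1,\dots,Y_n$ from $\p$ and numbers $U_1,\dots,U_n$ uniformly from $[0,1]$, all independently, and define
\[
  \bm\nu\defeq Q\e_y+\sum_{s=1}^n\frac{U_s}s\,\e_{Y_s}.
\]

Fix distinct $\abf,\bbf\in\Scal$.
Write $\bm\beta\defeq\bar\abf-\bar\bbf$, $t\defeq\varrho(\abf,\bbf)$, and $\Gamma\defeq\max_{s\le n}|\beta_{Y_s}|/s$.
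For $\eta\ge\delta$, we have $|\bm\beta|\le1/\kappa\le n\eta$, and hence
\[
  \Pb(\Gamma<\eta)\le\exp\Bigl(-\sum_{s=1}^n\Pb(|\beta_{Y_1}|\ge s\eta)\Bigr)
  =\exp\bigl(-\E\lfloor|\beta_{Y_1}|/\eta\rfloor\bigr)\le e^{1-t/\eta}.
\]
Condition on the labels and on all $U_s$ except one whose index attains $\Gamma$.
Then $\ip{\bm\beta}{\bm\nu}$ is uniform on an interval of length $\Gamma$.
Therefore
\[
  \Pb\bigl(|\ip{\bm\beta}{\bm\nu}|<\delta\bigr)\le\E\min\Bigl\{1,\frac{2\delta}\Gamma\Bigr\}
  =\int_0^1\Pb\Bigl(\Gamma<\frac{2\delta}z\Bigr)\,\mathrm{d}z
  \le\int_0^\infty e^{1-tz/(2\delta)}\,\mathrm{d}z\le\frac{6\delta}t.
\]

By \eqref{eq:energy} and the union bound, each $\abf\in\Scal$ satisfies, with probability at least $1/2$, the inequality $|\ip{\bar\abf-\bar\bbf}{\bm\nu}|\ge\delta$ for all other $\bbf\in\Scal$.
Fix an outcome in which at least half of $\Scal$ does so, and put $\q\defeq\bm\nu/\|\bm\nu\|_1$.
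Since $Q\le\|\bm\nu\|_1\le(1+\kappa/4)Q$, we have $q_y\ge1-\kappa/4$, and these contrasts have $\delta/(2Q)$-separated thresholds under $\q$.
By \eqref{eq:scale},
\[
  |\Scal|\le2\,\N\Bigl(\frac{\eps}{48hQ}\Bigr)\le2\lceil48hQ\rceil\,\N(\eps).
\]
As $h\lesssim\ln(1/\eps)$ and $Q\lesssim\ln(1/\eps)$, this proves \eqref{eq:S}.
\end{proof}

\end{document}
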